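# The Price of a Subgradient in Random Gradient-Free Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Random gradient-free methods are known to be at most $n$ times slower than the subgradient method, where $n$ is the number of variables. We ask whether they have to be that slow, and show that they do not. In high dimension, accuracy $\epsilon$ for a normalized nonsmooth convex problem requires about $\epsilon^{-2}$ subgradients. We construct a random method which needs asymptotically fewer than $0.31\,n\epsilon^{-2}$ function values, and we prove that deterministic methods need the full $n\epsilon^{-2}$. For stochastic problems with an oracle of directional derivatives, the best coefficient of $n\epsilon^{-2}$ lies between $1/e$ and $(1+2\ln 2)/4<0.6$. The upper bound is attained by the last iterate of a constant-step random search with additional noise. The proofs rely on two inequalities for convex functions, one for Gaussian symmetric differences and one for the Langevin diffusion.

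**Keywords** Convex optimization · Derivative-free methods · Random search · Complexity bounds · Langevin diffusion

**Mathematics Subject Classification** 90C25 · 90C56 · 68Q25

## 1 Introduction

### 1.1 Motivation

Consider the problem

$$f^*=\min_{x\in Q}f(x),\tag{1}$$

where $Q$ is the unit Euclidean ball of $R^n$, and $f$ is convex on $R^n$ with Lipschitz constant one. For deterministic first-order methods in high dimension, its complexity is known exactly. After $N$ calls of the oracle, the best guaranteed accuracy is $(N+1)^{-1/2}$, and the subgradient method attains it [3].

Nesterov and Spokoiny [14] replaced the subgradient by one directional derivative along a Gaussian vector. Their bound (42) for the resulting random search is

$$E f(\hat x_N)-f^*\le\Big[\frac{n+4}{N+1}\Big]^{1/2}.\tag{2}$$

Thus, to leading order, $n$ random derivatives do the work of one subgradient. The same exchange rate follows from the most naive scheme. Perturb the current point slightly at random, recover the gradient from $n$ partial derivatives or $n+1$ values, and make a subgradient step.

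Two very different schemes therefore give the same constant, and it is inherited from a method which cannot be improved. This suggests the following question.

*Is a subgradient really worth $n$ scalar measurements, or can a gradient-free method do strictly better than $n$ times the first-order complexity?*

Let us call the *price* of a subgradient the ratio of the gradient-free complexity of (1) to its first-order complexity, as $n\to\infty$ and then $\epsilon\to0$. We prove the following bounds.

| Oracle | Methods | Price of a subgradient |
|---|---|---|
| Function values | deterministic | at least $n$ |
| Stochastic directional derivatives | random | between $\frac1e n\approx0.368\,n$ and $\frac{1+2\ln2}{4}n\approx0.597\,n$ |
| Function values | random | at most $\frac{2}{3+2\sqrt3}n\approx0.309\,n$ |

In particular, the three prices are different. Random search is strictly faster in the worst case than every deterministic derivative-free method. It is also strictly faster than every first-order method which is charged $n$ calls per subgradient.

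Earlier work on (1) concerns the order of the complexity. For stochastic problems with two-point feedback, the order $n\epsilon^{-2}$ was established by Duchi, Jordan, Wainwright and Wibisono [5] and by Shamir [16]. For exact values, Kerger [12] proved a nearly quadratic deterministic lower bound at accuracy of order $n^{-1/2}$. Zhang, Zhang, Qi and Lin [20] proved the bound $\Omega(n\epsilon^{-2}/\ln\frac1\epsilon)$ for random methods when $\epsilon\ge n^{-1/2}$. None of these results decides whether the factor $n$ can be beaten.

For smooth functions, the comparison of gradient approximations in [2] favors ordinary finite differences. Random directions are known to help when the Hessian has a small trace [15, 18]. We assume no such structure. To the best of our knowledge, no coefficient below one was known for problem (1).

Our two methods gain for different reasons.

- A symmetric difference along a Gaussian vector $u$ consists of a term linear in $u$ and a remainder. The linear term produces noise proportional to the gradient of the smoothed function. An accelerated scheme absorbs this noise at a cost of lower order. Only the remainder affects the leading term, and convexity makes it small.
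- The noise of random search varies with the norm of the subgradient. If we add noise to keep its level constant, the process follows a Langevin diffusion. This diffusion decreases a free energy. The subgradient method has no comparable descent property, and we turn this difference into a better constant.

Several of our tools are borrowed. Acceleration of a randomly smoothed function was used in [4, 7], and our first scheme is a variant of the accelerated methods of [13, 14]. The role of the trace of the Hessian in random search was studied in [18]. The diffusion is a gradient flow in the space of measures [1, 11], and this was used for analyzing sampling methods in [6]. Our estimate for it extends the sharp constant $1/4$ of the proximal point method [17]. Its proof uses a moving comparison point, as in [19].

### 1.2 Contents

In Sect. 2, we state the two inequalities for convex functions. They are proved in the Appendix. In Sect. 3, we apply Gaussian calculus to two random oracles. Section 4 presents the accelerated method based on function values, and Sect. 5 presents the method based on stochastic directional derivatives. The lower bounds are proved in Sect. 6. In Sect. 7, we list what remains open.

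### 1.3 Notation

We denote by $\|\cdot\|$ the Euclidean norm, by $\|\cdot\|_F$ the Frobenius norm, by $\pi_Q$ the projection onto $Q$, and by $x^*$ a solution of (1). A method has accuracy $\epsilon$ if, for every admissible problem, it returns $\hat x\in Q$ with $Ef(\hat x)-f^*\le\epsilon$. It may call the oracle anywhere in $R^n$. The least number of calls sufficient for accuracy $\epsilon$ is denoted as follows.

- $N_1(n,\epsilon)$: random methods, whose oracle returns $f(x)$ and a subgradient.
- $N_{\rm det}(n,\epsilon)$ and $N_{\rm val}(n,\epsilon)$: deterministic and random methods, respectively, whose oracle returns $f(x)$.
- $N_{\rm sto}(n,\epsilon)$: random methods which choose $x$ and $u$ and receive $\langle G(x,\xi),u\rangle$. Here $\xi$ is sampled anew at each call, and

$$E_\xi G(x,\xi)\in\partial f(x),\qquad\|G(x,\xi)\|\le1.\tag{3}$$

At points of differentiability, the last model covers the oracles $g_0$ and $s_0$ of [14]. The subgradient method gives $N_1\le\lceil\epsilon^{-2}\rceil$, and the same bound holds if it uses the vectors $G(x,\xi)$.

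We treat the constraint by an exact penalty. Let $d(x)=\|x-\pi_Q(x)\|$ and $\bar f=f+d$. Then $\bar f$ is convex and 2-Lipschitz, and

$$f(\pi_Q(x))\le\bar f(x),\qquad\bar f(x^*)=f^*.\tag{4}$$

Computations involving only $d$ need no calls of the oracle.

From now on, $u$ is a standard Gaussian vector in $R^n$. For an $L$-Lipschitz function $\psi$, we use the Gaussian Poincaré and concentration inequalities

$$\operatorname{Var}\psi(u)\le E\|\nabla\psi(u)\|^2,\qquad P\big(|\psi(u)-E\psi(u)|\ge Lt\big)\le2e^{-t^2/2}.\tag{5}$$

## 2 Gaussian Smoothing and Diffusion

For a convex $L$-Lipschitz function $\psi$, let $\psi_\mu(x)=E\psi(x+\mu u)$. This function is convex and $L$-Lipschitz, and

$$\psi\le\psi_\mu,\qquad|\psi_\mu-\psi_{\mu'}|\le L\sqrt n\,|\mu-\mu'|,\qquad\nabla\psi_\mu(x)=\tfrac1\mu E[\psi(x+\mu u)u]\tag{6}$$

(see Sect. 2 of [14]). Taking the scalar product of the last formula with a unit vector, we see that $\nabla\psi_\mu$ has Lipschitz constant at most $L/\mu$.

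Our first inequality says that the odd part of a convex function is close to a linear function. Denote

$$\sigma^2=\frac1{3+2\sqrt3}=0.1547\ldots$$

**Lemma 1** *Let $\psi$ be convex and 1-Lipschitz, and let $g=E[\psi(u)u]$. Then*

$$E\Big(\frac{\psi(u)-\psi(-u)}2-\langle g,u\rangle\Big)^2\le\sigma^2.\tag{7}$$

The second inequality concerns the Langevin diffusion with temperature $T>0$,

$$dX_s=-\nabla\varphi(X_s)\,ds+\sqrt{2T}\,dW_s,\qquad X_0=x_0,\tag{8}$$

where $W$ is a standard Brownian motion in $R^n$.

**Theorem 1** *Let $\varphi$ be a smooth convex function with bounded and Lipschitz-continuous gradient. Then, for all $z\in R^n$ and $t>0$,*

$$E\varphi(X_t)-\varphi(z)\le\frac{\|x_0-z\|^2}{4t}+\Big(\frac12+\ln2\Big)nT.\tag{9}$$

For comparison, the usual argument with squared distances bounds the time average of the left-hand side by $\frac{\|x_0-z\|^2}{2t}+nT$. That is the continuous version of (2). The complexity of random search is proportional to the product of the two coefficients, and in (9) this product is smaller.

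## 3 Random Oracles

Fix $\mu>0$ and let $\varphi=\bar f_\mu=f_\mu+d_\mu$. Our first oracle is the symmetric difference of [14], corrected for the penalty:

$$\delta(y,u)=\frac{f(y+\mu u)-f(y-\mu u)}{2\mu}+\langle\nabla d_\mu(y),u\rangle.\tag{10}$$

It costs two function values. Denote $\sigma_n^2=\sigma^2+24n^{-1/2}$.

**Lemma 2** *Let $\delta=\delta(y,u)$ and $g=\nabla\varphi(y)$. Then $E(\delta u)=g$ and*

$$E\|\delta u\|^2\le n\big(\|g\|^2+\sigma_n^2\big).\tag{11}$$

*Moreover, for every $h>0$,*

$$E\varphi(y-h\delta u)\le\varphi(y)-h\|g\|^2+\frac{180\sqrt n}{\mu}h^2.\tag{12}$$

*Proof* The formula for the mean follows from (6). It implies that $\delta-\langle g,u\rangle$ is uncorrelated with $u$. Applying Lemma 1 to $\psi(u)=f(y+\mu u)/\mu$, we get $E\delta^2\le\|g\|^2+\sigma^2$.

As a function of $u$, the value $\delta$ is odd and 2-Lipschitz. Hence $E\delta^2\le4$ by (5). Let $S=E\delta^2\|u\|^2$. Gaussian integration by parts gives

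$$S=nE\delta^2+2E\big[\delta\langle\nabla_u\delta,u\rangle\big]\le nE\delta^2+4\sqrt S.$$

Therefore $\sqrt S\le2\sqrt n+4\le6\sqrt n$. Substituting this in the right-hand side, we obtain (11).

For (12), define

$$B(t)=\varphi(y+tu)-\varphi(y)-t\langle g,u\rangle\ge0.$$

For a nonrandom $t$, we have by (6)

$$EB(t)=\bar f_{\sqrt{\mu^2+t^2}}(y)-\bar f_\mu(y)\le\frac{\sqrt n\,t^2}{\mu}.$$

Also, $\|\nabla_uB(t)\|\le2t^2\|u\|/\mu$. Thus (5) gives $EB^2(t)\le5nt^4/\mu^2$.

Consider the event $2(j-1)\le|\delta|<2j$, where $j\ge1$ is an integer. Its probability is at most $2e^{-(j-1)^2/2}$. On this event, $B(-h\delta)\le\max\{B(2jh),B(-2jh)\}$, since $B$ is convex. By the Cauchy–Schwarz inequality,

$$EB(-h\delta)\le\sum_{j\ge1}\frac{\sqrt{10n}\,(2jh)^2}{\mu}\cdot\sqrt2\,e^{-(j-1)^2/4}\le\frac{180\sqrt n}{\mu}h^2,$$

because $\sum_{j\ge1}j^2e^{-(j-1)^2/4}<10$. Finally, $E\big[\delta\langle g,u\rangle\big]=\|g\|^2$. □

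Our second oracle makes $m$ calls of the oracle (3) at the same point $x$. Generate independent standard Gaussian vectors $u_0,\dots,u_m$, obtain $\delta_i=\langle G(x,\xi_i),u_i\rangle$ for $1\le i\le m$, and return

$$b(x)=\sum_{i=1}^m\delta_iu_i+\sqrt{(m-\Sigma)_+}\;u_0,\qquad\Sigma=\sum_{i=1}^m\delta_i^2.\tag{13}$$

The last term carries no information on the subgradient. It makes the noise almost independent of $x$.

**Lemma 3** *Let $g=E_\xi G(x,\xi)$. On an extension of the probability space, there is a standard Gaussian vector $Z$ such that*

$$b(x)=mg+\sqrt m\,Z+\eta,\qquad E\eta=0,\qquad E\|\eta\|^2\le4n+9m.\tag{14}$$

*Proof* Write $G_i=G(x,\xi_i)=\|G_i\|e_i$ with a unit vector $e_i$, and let $\zeta_i=\langle e_i,u_i\rangle$. The $\zeta_i$ are independent standard normal variables, independent of the vectors $G_i$, and

$$\delta_iu_i=\zeta_i^2G_i+\delta_i(u_i-\zeta_ie_i).$$

Given all $\xi_i$ and $\zeta_i$, the vector $b(x)-\sum_i\zeta_i^2G_i$ is centered Gaussian with covariance

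$$C=\max\{m,\Sigma\}\,I-\sum_i\delta_i^2e_ie_i^T.$$

Hence it can be written as $C^{1/2}Z$, where $Z$ is standard Gaussian and independent of all $\xi_i$ and $\zeta_i$. Then

$$\eta=\sum_i(\zeta_i^2G_i-g)+(C^{1/2}-\sqrt m\,I)Z.$$

The two terms are centered and uncorrelated. The second moment of the first is at most $3m$. For the second, we have

$$\|C^{1/2}-\sqrt m\,I\|_F^2\le\frac{\|C-mI\|_F^2}m\le\frac{2n(\Sigma-m)_+^2+2\Sigma^2}{m}.$$

Since $\Sigma\le\sum_i\zeta_i^2$, we have $E(\Sigma-m)_+^2\le2m$ and $E\Sigma^2\le3m^2$. This gives (14). □

## 4 Accelerated Random Search for Nonsmooth Functions

Fix the number of iterations $K$, and set

$$\rho=\sigma_n\sqrt{\frac nK},\qquad\alpha=\frac1{K\rho}=\frac{\rho}{n\sigma_n^2},\qquad\mu=\frac{\rho^2}{\sqrt n},\qquad A_k=\rho+k\alpha.\tag{15}$$

Consider the following scheme.

$$\boxed{\begin{array}{l}\textbf{Method }\mathcal{AS}:\ \text{Set }x_0=v_0=0.\\[2pt] \textbf{Iteration }k=0,\dots,K-1.\\ \text{a) Set }y_k=(A_kx_k+\alpha v_k)/A_{k+1}\text{ and }h_k=n\alpha^2/(2A_{k+1}).\\ \text{b) Generate }u_k\text{ and compute }\delta_k=\delta(y_k,u_k).\\ \text{c) Set }x_{k+1}=y_k-h_k\delta_ku_k\text{ and }v_{k+1}=v_k-\alpha\delta_ku_k.\\[2pt] \textbf{Output: }\hat x=\pi_Q(x_K).\end{array}}\tag{16}$$

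The step $h_k$ is chosen so that the decrease in (12) cancels the term $n\|g\|^2$ in (11).

**Theorem 2** *For all $n$ and $K$, method $\mathcal{AS}$ computes $2K$ function values and ensures*

$$Ef(\hat x)-f^*\le\rho+\rho^2\big[4+45\sigma^{-6}\ln(1+\rho^{-2})\big].\tag{17}$$

*Proof* Let $g_k=\nabla\varphi(y_k)$ and

$$\Phi_k=A_k\big(\varphi(x_k)-\varphi(x^*)\big)+\tfrac12\|v_k-x^*\|^2.$$

By Lemma 2,

$$\tfrac12E_{u_k}\|v_{k+1}-x^*\|^2\le\tfrac12\|v_k-x^*\|^2-\alpha\langle g_k,v_k-x^*\rangle+\frac{n\alpha^2}2\big(\|g_k\|^2+\sigma_n^2\big),$$

$$A_{k+1}E_{u_k}\varphi(x_{k+1})\le A_{k+1}\varphi(y_k)-\frac{n\alpha^2}2\|g_k\|^2+\frac{45n^{5/2}\alpha^4}{\mu A_{k+1}}.$$

By convexity and the definition of $y_k$,

$$A_{k+1}\varphi(y_k)\le A_k\varphi(x_k)+\alpha\varphi(x^*)+\alpha\langle g_k,v_k-x^*\rangle.$$

Adding the three inequalities, we get

$$E\Phi_{k+1}\le E\Phi_k+\frac{n\alpha^2\sigma_n^2}2+\frac{45n^{5/2}\alpha^3}{\mu}\cdot\frac{\alpha}{A_{k+1}}.$$

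In view of (15),

$$\Phi_0\le2\rho+\tfrac12,\qquad Kn\alpha^2\sigma_n^2=1,\qquad\frac{n^{5/2}\alpha^3}\mu=\frac{\rho}{\sigma_n^6},\qquad\sum_{k=0}^{K-1}\frac\alpha{A_{k+1}}\le\ln(1+\rho^{-2}).$$

Therefore

$$E\Phi_K\le1+2\rho+45\sigma^{-6}\rho\ln(1+\rho^{-2}).$$

Since $A_K\ge1/\rho$, the value $E\varphi(x_K)-\varphi(x^*)$ is at most $\rho$ times this bound. By (4) and (6), $f(\hat x)\le\varphi(x_K)$ and $\varphi(x^*)\le f^*+2\rho^2$. This proves (17). □

Let us derive the complexity bound. For accuracy $\epsilon$, it suffices to have $\rho\le\epsilon\big(1-O(\epsilon\ln\frac1\epsilon)\big)$. Since $2K=2\sigma_n^2n/\rho^2$, we obtain, for small $\epsilon$,

$$N_{\rm val}(n,\epsilon)\le\Big(\frac2{3+2\sqrt3}+O\big(\epsilon\ln\tfrac1\epsilon+n^{-1/2}\big)\Big)\frac n{\epsilon^2}.\tag{18}$$

The constant in the remainder is absolute, so no relation between $n$ and $\epsilon$ is needed.

## 5 Random Search at Constant Temperature

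With the oracle (3), most of the noise may come from $\xi$. It need not be proportional to the gradient of $\varphi$, and the cancellation of Sect. 4 is not available. We use the oracle (13) instead.

Let $m=\lfloor n^{1/3}\rfloor$, let $N=Km$ be the total number of calls, and set

$$h=\big[(1+2\ln2)\,nN\big]^{-1/2}.$$

$$\boxed{\begin{array}{l}\textbf{Method }\mathcal{CT}:\ \text{Set }x_0=0.\\[2pt] \textbf{Iteration }k=0,\dots,K-1.\\ \text{a) Compute }b(x_k)\text{ by (13), and choose }d_k\in\partial d(x_k).\\ \text{b) Set }x_{k+1}=x_k-h\big(b(x_k)+m\,d_k\big).\\[2pt] \textbf{Output: }\hat x=\pi_Q(x_K).\end{array}}\tag{19}$$

**Theorem 3** *Method $\mathcal{CT}$ makes $N$ calls of the oracle (3) and ensures*

$$Ef(\hat x)-f^*\le\Big[\frac{1+2\ln2}4\cdot\frac nN\Big]^{1/2}+\frac{12}{\sqrt m}.\tag{20}$$

*Proof* Let $\tau=mh$. Apply Lemma 3 at each iteration, conditionally on the past. We get

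$$x_{k+1}=x_k-\tau g_k-\sqrt{h\tau}\,Z_k-h\eta_k,\qquad g_k\in\partial\bar f(x_k).$$

Here the $Z_k$ are independent standard Gaussian vectors, and $\eta_k$ has zero conditional mean. Using independent Brownian bridges, construct a Brownian motion $W$ with $W_{(k+1)\tau}-W_{k\tau}=-\sqrt\tau Z_k$.

Let $\varphi=\bar f_\mu$, where $\mu>0$ is now only a parameter of the proof. Denote $\beta=2\mu\sqrt n$, so that $0\le\varphi-\bar f\le\beta$. Let $X$ solve (8) with $X_0=0$ and $T=h/2$. The difference $\Delta_k=x_k-X_{k\tau}$ satisfies

$$\Delta_{k+1}=\Delta_k-\int_{k\tau}^{(k+1)\tau}\big(g_k-\nabla\varphi(X_s)\big)ds-h\eta_k.$$

The integrand has norm at most 4. By convexity,

$$\langle g_k-\nabla\varphi(X_s),x_k-X_s\rangle\ge\bar f(x_k)-\bar f(X_s)+\varphi(X_s)-\varphi(x_k)\ge-\beta.$$

On the interval of integration, $E\|X_s-X_{k\tau}\|\le2\tau+\sqrt{nh\tau}$. Also, $E\langle\eta_k,\Delta_k\rangle=0$. Hence

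$$\begin{aligned}E\|\Delta_{k+1}\|^2-E\|\Delta_k\|^2&\le2\tau\big[\beta+4(2\tau+\sqrt{nh\tau})\big]+32\tau^2+2h^2(4n+9m)\\&=2\tau\beta+h^2\big[48m^2+8m\sqrt{nm}+8n+18m\big]\\&\le2\tau\beta+82nh^2.\end{aligned}$$

Summing over $k$, we obtain $E\|\Delta_K\|^2\le2hN\beta+36/m$.

Now use (4), and apply Theorem 1 with $z=x^*$ and $t=K\tau=hN$:

$$Ef(\hat x)-f^*\le E\varphi(X_t)-\varphi(x^*)+\beta+2E\|\Delta_K\|\le\frac1{4hN}+\frac{1+2\ln2}4\,nh+\beta+2E\|\Delta_K\|.$$

It remains to substitute $h$ and let $\mu\to0$. □

Thus, for every fixed $\epsilon>0$,

$$\limsup_{n\to\infty}\frac{N_{\rm sto}(n,\epsilon)}n\le\frac{1+2\ln2}{4\epsilon^2}.\tag{21}$$

This includes exact directional derivatives, so it improves (2) in high dimension. Note that (20) is a bound for the last iterate of a constant-step method. For the subgradient method with the best constant step, the last iterate loses a factor of order $\sqrt{\ln N}$ [19].

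## 6 Lower Complexity Bounds

We first show that the gain needs both randomness and scalar measurements. The first statement below is the standard argument for Nemirovski's function. We include it because we need the exact constant for random methods.

**Theorem 4** *Fix $\epsilon\in(0,1)$ and a positive integer $K<\epsilon^{-2}$.*

1. *For all large $n$, we have $N_1(n,\epsilon)\ge K$.*
2. *We have $\liminf_{n\to\infty}N_{\rm det}(n,\epsilon)/n\ge K-1$.*

*Proof* Let $\gamma=n^{-1/4}$. For unit vectors $a_1,\dots,a_K$, define

$$f(x)=\max_{1\le j\le K}\ell_j(x),\qquad\ell_j(x)=\langle a_j,x\rangle+(K+1-j)\gamma\|x\|.$$

The Lipschitz constant of $f$ is at most $1+K\gamma=1+o(1)$, so normalization does not affect the argument. If the $a_j$ are orthogonal up to $o(1)$, then the point $-\sum_ja_j/\|\sum_ja_j\|$ shows that $f^*\le-K^{-1/2}+o(1)$. Since $K^{-1/2}>\epsilon$, it suffices to force $f(\hat x)\ge0$ with probability tending to one.

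1\. Choose the $a_j$ independently and uniformly on the sphere. The oracle returns the gradient of the first active piece, and returns $a_1$ at the origin. Consider a method with test points $x_1,\dots,x_{K-1}$ and output $x_K$.

Run it with the $i$th call answered for the function $\max_{j\le i}\ell_j$. Then $x_i$ is independent of $a_i,\dots,a_K$. With probability tending to one, the $a_j$ are almost orthogonal, and $|\langle a_j,x_i\rangle|\le\frac\gamma2\|x_i\|$ for all $j\ge i$. On this event, $\ell_j(x_i)\le\ell_i(x_i)$ for $j>i$, so all answers are the true ones for $f$. Moreover, $f(x_K)\ge\ell_K(x_K)\ge0$. The error averaged over the $a_j$ therefore exceeds $\epsilon$ for large $n$.

2\. Fix $\beta\in(0,1)$, and consider a deterministic method with $(K-1)\lfloor(1-\beta)n\rfloor$ calls. Split them into $K-1$ stages of equal length. Regard the output as the only point of stage $K$. At a point $x$ of stage $i$, answer

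$$\max\Big\{\max_{j<i}\ell_j(x),\ (K+1-i)\gamma\|x\|\Big\}.$$

After this stage, choose a unit vector $a_i$ orthogonal to its points and to $a_1,\dots,a_{i-1}$. We also require $|\langle a_i,x\rangle|\le\gamma\|x\|$ for all points $x$ of earlier stages. Such a vector exists for large $n$. Indeed, the orthogonality conditions leave a subspace of dimension $q\ge\beta n-K$. A random unit vector in it violates one of the inequalities with probability at most $2Kn\,e^{-q\gamma^2/2}<1$.

For a point $x$ of stage $i$, we now have $\ell_i(x)=(K+1-i)\gamma\|x\|\ge\ell_j(x)$ for all $j>i$. Hence all answers are values of $f$, and $f(\hat x)\ge0$. It remains to let $\beta\to0$. □

Thus $N_1(n,\epsilon)=\epsilon^{-2}+O(1)$ for large $n$, and the deterministic price is at least $n$.

Next we show that the coefficient in (18) cannot be reached for stochastic problems. We track the Fisher information, as in the van Trees inequality [8], and control its growth by Hardy's inequality:

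$$(n-2)^2\int\frac{p(\theta)}{\|\theta-x\|^2}\,d\theta\le\int\frac{\|\nabla p(\theta)\|^2}{p(\theta)}\,d\theta.\tag{22}$$

It holds for $n\ge3$, every $x\in R^n$, and every positive $p$ with $\sqrt p\in H^1(R^n)$.

**Theorem 5** *For every $\epsilon\in(0,\frac1{12}]$,*

$$\liminf_{n\to\infty}\frac{N_{\rm sto}(n,\epsilon)}n\ge\frac{(1-2\epsilon)^4}{e\,\epsilon^2}.\tag{23}$$

*Proof* Let $\omega=1-2\epsilon$ and $\lambda=\sqrt e\,\epsilon/\omega$. Then $\omega<1-\lambda$. Suppose that, for some $t$ and infinitely many $n$, a method has accuracy $\epsilon$ with $N\le tn$ calls. We may assume that its directions $w_k$ are unit vectors.

Let $\theta,\xi_1,\dots,\xi_N$ be independent centered Gaussian vectors with covariance $\frac{\omega^2}nI$. Take $f(x)=\lambda\|x-\theta\|$, and answer the call $(x_k,w_k)$ by

$$y_k=q_k(\theta)+\langle\xi_k,w_k\rangle,\qquad q_k(\theta)=\lambda\frac{\langle x_k-\theta,w_k\rangle}{\|x_k-\theta\|}.$$

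Let $\mathcal A$ be the event that $\|\theta\|\le1$ and $\|\xi_k\|\le1-\lambda$ for all $k$. By (5), $P(\mathcal A)\to1$. Replacing $\xi_k$ by zero when $\|\xi_k\|>1-\lambda$ gives an oracle satisfying (3), and does not change the run on $\mathcal A$. Hence, for $r=\|\hat x-\theta\|$,

$$\lambda E(r\mathbf 1_{\mathcal A})\le\epsilon.\tag{24}$$

Condition for the moment on the internal randomness of the method. Let $p_k$ be the joint density of $(\theta,y_1,\dots,y_k)$, and let $J_k=E\|\nabla_\theta\ln p_k\|^2$. Then $J_0=n^2/\omega^2$.

The functions $q_k$ are bounded, and $\|\nabla q_k(\theta)\|\le\lambda/\|x_k-\theta\|$. Therefore $\sqrt{p_k}\in H^1(R^n)$ as a function of $\theta$. Applying (22) for fixed answers and integrating over them, we get

$$E\|x-\theta\|^{-2}\le\frac{J_k}{(n-2)^2}\tag{25}$$

for every point $x$ determined by $y_1,\dots,y_k$. Further,

$$\nabla_\theta\ln p_k=\nabla_\theta\ln p_{k-1}+\frac n{\omega^2}\big(y_k-q_k(\theta)\big)\nabla q_k(\theta).$$

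The variable $y_k-q_k(\theta)$ is centered, has variance $\omega^2/n$, and is independent of $\theta,y_1,\dots,y_{k-1}$. Thus, by (25),

$$J_k\le J_{k-1}+\frac{n\lambda^2}{\omega^2}E\|x_k-\theta\|^{-2}\le\Big(1+\frac{n\lambda^2}{\omega^2(n-2)^2}\Big)J_{k-1}.$$

Using (25) for the output, we obtain

$$Er^{-2}\le(1+o(1))\,\omega^{-2}e^{\lambda^2t/\omega^2}.$$

This bound does not depend on the internal randomness, so it also holds unconditionally. By Hölder's inequality, $P(\mathcal A)^3\le\big(E(r\mathbf 1_{\mathcal A})\big)^2Er^{-2}$. Together with (24), this gives in the limit

$$1\le\frac{\epsilon^2}{\lambda^2\omega^2}\,e^{\lambda^2t/\omega^2}=e^{\lambda^2t/\omega^2-1}.$$

Hence $t\ge\omega^2/\lambda^2$, which is (23). □

Inequalities (18), (21), (23) and Theorem 4 prove the table of Sect. 1.1.

## 7 Conclusion

For nonsmooth convex minimization, a subgradient is worth less than $n$ scalar measurements, provided that they are taken at random. With exact function values the saving exceeds a factor of three, and deterministic methods save nothing.

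We have not found the exact prices. In the stochastic case, our bounds differ by a factor of about $1.62$. For exact values, we do not know whether the limiting coefficient is positive, since the lower bound of [20] leaves room for a logarithmic gain. Finally, the remainders in (17) and (20) are large and were not optimized. The results are asymptotic, and we make no claim about performance at moderate $n$ and $\epsilon$.

## Appendix: Proofs of Statements of Sect. 2

*Proof of Lemma 1* Let $\psi=\sum_{p\ge0}H_p$ be the Hermite expansion of $\psi$, where $H_p$ is the component of degree $p$. Denote $c_p=EH_p^2(u)$. We use the following standard facts [10]. The components are orthogonal, $H_p(-u)=(-1)^pH_p(u)$, and differentiation lowers the degree by one. Moreover,

$$E\|\nabla H_p\|^2=pc_p,\qquad E\|\nabla^2H_p\|_F^2=p(p-1)c_p.$$

Since $H_1(u)=\langle g,u\rangle$, the left-hand side of (7) is $c_3+c_5+\cdots$. The Lipschitz condition gives

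$$\sum_{p\ge2}pc_p\le1.\tag{26}$$

For $q\in(0,1)$, consider the function

$$\tilde\psi(x)=E\psi\big(\sqrt q\,x+\sqrt{1-q}\,u\big)=\sum_pq^{p/2}H_p(x).$$

It is smooth and convex. As in Hu's correlation inequality [9], we use that two positive semidefinite matrices have a nonnegative scalar product:

$$0\le q^{-2}E\big\langle\nabla^2\tilde\psi(u),\nabla^2\tilde\psi(-u)\big\rangle=\sum_{p\ge2}p(p-1)(-q)^{p-2}c_p.$$

Subtracting this from (26), we get

$$\sum_{p\ge2}\kappa_pc_p\le1,\qquad\kappa_p=p\big[1-(p-1)(-q)^{p-2}\big].$$

Take $q=1/\sqrt3$. For even $p$, we have $\kappa_p\ge0$, because $p-1\le3^{(p-2)/2}$. Further, $\kappa_3=3+2\sqrt3<7$, $\kappa_5>8$, and $\kappa_p\ge7$ for odd $p\ge7$. Hence $(3+2\sqrt3)(c_3+c_5+\cdots)\le1$. □

*Proof of Theorem 1* We may assume that $z=0$ and $\varphi(0)=0$. Replacing $(\varphi,T)$ by $(t\varphi,tT)$, we may also assume that $t=1$.

Next, replace $\varphi$ by $\varphi+\beta\|\cdot\|^2$, and $x_0$ by $x_0+\beta u$ with $u$ independent of $W$. By Gronwall's lemma, the corresponding $X_1$ converges in $L^2$ to the original one as $\beta\to0$. It therefore suffices to treat the case where $e^{-\varphi/T}$ is integrable and $X_0$ is a nondegenerate Gaussian vector, with $E\|X_0\|^2$ in place of $\|x_0\|^2$.

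Let $\nu_s$ be the density of $X_s$, and let $W_2$ be the quadratic Wasserstein distance. Define the free energy

$$\mathcal E(\nu)=\int\varphi\,\nu+T\int\nu\ln\nu.$$

We use the fact that $\nu_s$ is the gradient flow of $\mathcal E$ ([11]; Sect. 11.2 of [1]). Precisely, the curve $\nu_s$ is absolutely continuous for $W_2$, and it has a metric speed $w\in L^2(0,1)$. For $0\le s\le s'\le1$,

$$W_2(\nu_s,\nu_{s'})\le\int_s^{s'}w,\qquad\mathcal E(\nu_s)-\mathcal E(\nu_{s'})=\int_s^{s'}w^2.\tag{27}$$

For every density $\nu$ with finite second moment and finite energy, and for almost all $s$,

$$\frac12\frac d{ds}W_2^2(\nu_s,\nu)\le\mathcal E(\nu)-\mathcal E(\nu_s).\tag{28}$$

Denote

$$F(s)=E\varphi(X_s),\quad M(s)=E\|X_s\|^2,\quad D(s)=W_2^2(\nu_s,\nu_1),\quad P(s)=\mathcal E(\nu_s)-\mathcal E(\nu_1).$$

From (27), we have

$$P'=-w^2,\qquad|D'|\le2w\sqrt D,\qquad D(s)\le(1-s)P(s).\tag{29}$$

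*Comparison with the contracted final law.* For $\ell\in(0,1)$, let $\nu$ be the density of $\ell X_1$. By convexity, $\varphi(\ell x)\le\ell\varphi(x)$. Hence

$$\mathcal E(\nu)\le\mathcal E(\nu_1)-(1-\ell)F(1)-nT\ln\ell.$$

The identity $\|x-\ell y\|^2=\ell\|x-y\|^2+(1-\ell)\|x\|^2-\ell(1-\ell)\|y\|^2$ gives

$$W_2^2(\nu_s,\nu)=\ell D(s)+(1-\ell)M(s)-\ell(1-\ell)M(1).$$

Thus (28) yields

$$P+\frac\ell2D'+\frac{1-\ell}2M'\le-(1-\ell)F(1)-nT\ln\ell.\tag{30}$$

For almost all $s$, this holds for all rational $\ell$, and hence for all $\ell\in(0,1)$.

*A Lyapunov function.* For $s\in[0,1)$, define

$$a(s)=\frac s{1-s},\qquad\ell(s)=1-(1-s)^2,\qquad\Psi=aP-\frac{a^2}2D+\frac12M.$$

Then $a'=(1+a)^2=1/(1-\ell)$. Direct differentiation gives

$$\Psi'=a'\Big[P+\frac\ell2D'+\frac{1-\ell}2M'\Big]-a\big[w^2+(1+a)D'+(1+a)^2D\big].$$

By (29), the second bracket is at least $\big(w-(1+a)\sqrt D\big)^2\ge0$. The first bracket is bounded by (30). Note that

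$$\int_0^1\frac{-\ln\ell(s)}{(1-s)^2}\,ds=\sum_{j\ge1}\frac1{j(2j-1)}=2\ln2.$$

Therefore

$$\Psi(s)\le\tfrac12M(0)-sF(1)+2nT\ln2.\tag{31}$$

*The end point.* By (29), $a^2D\le aP$, so $\Psi\ge\frac12(aP+M)$. By Itô's formula and convexity,

$$\tfrac12M'=nT-E\langle\nabla\varphi(X_s),X_s\rangle\le nT-F.$$

The triangle inequality gives $\sqrt{M(s)}-\sqrt{M(1)}\le\sqrt{D(s)}$, and hence $M(s)-M(1)\le2\sqrt{M(s)D(s)}$. Using (29) again, we get

$$\frac1{1-s}\int_s^1(F-nT)\le\frac{\sqrt{M(s)D(s)}}{1-s}\le\frac12\Big[M(s)+\frac{P(s)}{1-s}\Big]\le\frac{\Psi(s)}s.$$

Combine this with (31) and let $s\to1$. Since $F$ is continuous,

$$2F(1)\le\tfrac12M(0)+(1+2\ln2)\,nT.$$

This is (9). □
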